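\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\title[Stall force of a bundle]{The stall force of a bundle of hydrolyzing filaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $N$ filaments with vectorial or random hydrolysis which push a rigid wall against a constant load. Assuming that hydrolyzed monomers detach faster than fresh ones and that an unloaded filament grows, we determine the stall force $f_N$ up to an error $O(1/N)$ as $N\to\infty$. For vectorial hydrolysis, the excess $f_N-Nf_1$ converges to a positive constant, which we compute from a formula of Khintchine-Pollaczek type. For random hydrolysis, the excess can be of order $N$ and of either sign. In a regime where hydrolyzed monomers detach very fast and $f_1\to\infty$, we show that $f_N\le f_1+\log N+o(1)$ for each fixed $N$.
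\end{abstract}

\maketitle

\section{Introduction}

Let $\lambda,h>0$ and $0\le a<b$. A {\em filament} with tip $x\in\mathbb Z$ is a row of monomers occupying the sites $k\le x$. Finitely many of them are {\em red} and the others are {\em blue}. Red monomers attach at the tip at rate $\lambda$. The monomer at the tip departs at rate $a$ if it is red and at rate $b$ if it is blue. Red monomers turn blue by one of two rules. Under {\em vectorial hydrolysis} the lowest red monomer does so at rate $h$. Under {\em random hydrolysis} every red monomer does so at rate $h$.

A {\em bundle} consists of $N$ filaments with tips $x_1,\dots,x_N$, all blue and with $x_i=0$ at time $0$. A wall rests on the bundle at height $W=\max_i x_i$ and carries a load $f\ge0$. The {\em gap} of the $i$-th filament is $g_i=W-x_i$. The load has a single effect: while $g_i=0$, the attachment rate of filament $i$ is reduced from $\lambda$ to
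\[
\nu=\lambda e^{-f}.
\]
The bundle {\em advances} if $\liminf W(t)/t>0$ a.s., and {\em retreats} if $\limsup W(t)/t<0$ a.s. Its {\em stall force} is
\[
f_N=\sup\{f\ge0:\text{ the bundle advances}\}.
\]
Denote by $\lambda_c\le b$ the infimum of the rates $\lambda$ for which a single unloaded filament advances. We assume $\lambda>\lambda_c$. Then $f_1=\log(\lambda/\lambda_c)$.

Without hydrolysis, stall forces add: $f_N=Nf_1$, by detailed balance, see \cite{vanDoorn,Krawczyk,Tsekouras}. Hydrolysis destroys reversibility. Das, Das and Padinhateeri \cite{Das} introduced the bundle above and found in simulations that $f_N>Nf_1$. They report no qualitative difference between the two rules, and an excess which increases with $b$. Their analytic treatment concerns $N=2$ in a simpler model, where each filament switches as a whole between two states. Bameta et al.\ \cite{Bameta} note that no exact result is known for $f_N$ under random hydrolysis. They observe numerically that $f_N/N$ levels off, and that the excess has the sign of $\log(\lambda/a)-f_1$.

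In this paper we compute $f_N$ for large $N$. Let $\pi_k$ be the stationary probability that a single filament, growing against a wall which cannot move, has gap $k$. We prove, for both rules and fixed rates, that
\begin{equation}\label{E:main}
f_N=(N-1)\log\frac1{1-\pi_0}+\log\frac{\pi_0}{\pi_1}+O(1/N),
\end{equation}
and we calculate $\pi_0$ and $\pi_1$. The two rules turn out to behave quite differently.

For vectorial hydrolysis, $f_N=Nf_1+\Delta+O(1/N)$, where $\Delta>0$ is given by an infinite product. So large bundles are always superadditive, but the excess stays bounded.

For random hydrolysis, $f_\infty=\lim f_N/N$ is given by a rational recursion. It exceeds $f_1$ when $\lambda$ is large, and also for the microtubule and actin rates of \cite{Das}. However, superadditivity is false in general. If $a$ and $h$ are fixed, $b\to\infty$, and $(\log b)^2\le\lambda\le b^{o(1)}$, then
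\[
f_1\to\infty,\qquad f_\infty\to0,\qquad f_N\le f_1+\log N+o(1)\quad\text{for each fixed }N.
\]
In this regime $N$ filaments are, to leading order, no stronger than one, and the sign rule observed in \cite{Bameta} fails.

We do not prove that the velocity is monotone in $f$, and we leave open whether $f_N>Nf_1$ holds for every $N\ge2$ under vectorial hydrolysis.

\subsection{Motivation}

For $a=0$, a filament with vectorial hydrolysis is the tandem queue of Bauer \cite{Bauer}, here with an unlimited supply of blue monomers. The first server turns red monomers blue. The second removes blue monomers, and works only when the first is idle. Bauer derived a Khintchine-Pollaczek formula for the length of the second queue. The single filament with $a\ge0$ is treated in \cite{Stukalin,Ranjith}. For the single filament with random hydrolysis and $a=0$, see \cite{Antal,HM,Hryniv}.

The queue explains why the vectorial rule is nearly additive. Exactly one server works at any time, and each monomer brings a mean amount $1/h+1/b=1/\lambda_c$ of work, however long it has to wait. A filament held at a wall must therefore take in monomers at rate $\lambda_c$. This says $\lambda(1-\pi_0)=\lambda_c$, so the slope in \eqref{E:main} is $f_1$. Under random hydrolysis monomers change color while they wait, and there is no such conservation law.

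\subsection{Further motivation}

Red and blue monomers stand for GTP- and GDP-tubulin in a microtubule, or for ATP- and ADP-actin. Loads are measured in units of the thermal energy divided by the monomer length. Footer et al.\ \cite{Footer} found that small actin bundles in an optical trap stall at about the force expected of one filament, and suggested hydrolysis as a cause. Reduced forces were later obtained, by simulation and approximate calculation, in models with an elastic load and prescribed switching between growth and shrinkage \cite{Carlsson,Zelinski}. In particular, \cite{Zelinski} finds a maximal force logarithmic in $N$ for a soft barrier when there is no rescue. Theorem \ref{T:collapse} below derives a failure of load sharing from the monomer kinetics, under constant load and with rescue. It is a limit theorem, and we do not claim that it accounts for the experiment.

\subsection{Structure of this paper}

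Section \ref{S:pre} contains the construction of the process and the bounds on single filaments that we need. Formula \eqref{E:main} is proved in section \ref{S:large}. It is what one gets by treating the filaments as independent, in the spirit of the mean-field theory of \cite{Tsekouras}. The difficulty is that a backward step of the wall is exponentially rare, so independence has to be justified on an event of exponentially small probability. Sections \ref{S:vec} and \ref{S:random} treat the two rules, and section \ref{S:example} applies the results to measured rates.

\section{Preliminaries}\label{S:pre}

Let $c$ be the number of monomers from the lowest red monomer up to the tip, both included. If there is no red monomer we set $c=0$ and call the filament {\em bare}. The {\em front} $x-c$ decreases only while the filament is bare, and then by unit steps at rate $b$. While $c>0$, it increases by at least one at rate $h$.

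Each filament is driven by its own independent Poisson processes on $\mathbb R$, which we call clocks. {\em Arrivals} come at rate $\lambda$. Each is {\em strong} with probability $e^{-f}$ and {\em weak} otherwise, and it is accepted unless it is weak and the gap is zero. There are two {\em departure clocks}. One has rate $a$ and removes the tip. The other has rate $b-a$ and removes the tip if it is blue. Under the vectorial rule there is a hydrolysis clock of rate $h$. Under the random rule each arrival carries an exponential delay of rate $h$, after which it is blue. For couplings related to the next lemma, see \cite{Hryniv}.

\begin{lemma}\label{L:compare}
Let two filaments be driven by the same clocks during $(s,t]$. Suppose that the second is bare at time $s$, and that the first accepts every arrival which the second accepts. Then the displacement of the first tip over $(s,t]$ is at least that of the second.
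\end{lemma}

\begin{proof}
Under the vectorial rule every clock preserves the inequality $c\ge c'$, where the prime refers to the second filament. So each departure from the first is also a departure from the second.

Under the random rule, align the tips at time $s$ and identify the monomers which then share a site. Identify later monomers by their arrival times. We claim that every monomer of the second filament is present in the first, and is red there if it is red in the second. Arrivals and hydrolysis preserve this. Suppose the first filament loses its tip and this monomer is present in the second. Then it is the tip of the second as well, and it is blue there if it is blue in the first. So the same ring removes it. This proves the claim, and the lemma follows by counting monomers.
\end{proof}

In particular, an unloaded filament advances for all $\lambda>\lambda_c$. Comparing a member of the bundle with a filament which accepts only strong arrivals, we also get
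\begin{equation}\label{E:trivial}
f_N\ge f_1=\log(\lambda/\lambda_c).
\end{equation}

Let $X_i^s(t)$ be the displacement over $(s,t]$ of a filament which is bare at time $s$, uses the clocks of filament $i$, and accepts all arrivals. It is bounded by the number of rings, so $X_i^0(t)/t$, $t\ge1$, is uniformly integrable. Since $\lambda>\lambda_c$, we can fix $t_0,\gamma>0$ with $\E X_i^0(t_0)>\gamma t_0$. As in Loynes' construction of the waiting time \cite{Loynes}, set
\begin{align*}
\Gamma_i(t)&=\sup_{s\le t}\left[\gamma(t-s)-X_i^s(t)\right],\\
Z(t)&=\inf_{0\le s\le t}\left[W(s)+\gamma(t-s)\right].
\end{align*}
The variables $\Gamma_1(t),\dots,\Gamma_N(t)$ are independent, and their common law does not depend on $t$, $N$ or $f$.

\begin{lemma}\label{L:loynes}
We have $\Gamma_i(t)<\infty$ a.s., and
\begin{equation}\label{E:loynes}
x_i(t)\ge Z(t)-\Gamma_i(t).
\end{equation}
\end{lemma}

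\begin{proof}
Cut $(-\infty,t]$ into blocks of length $t_0$. By Lemma \ref{L:compare}, $X_i^s(t)$ is at least a sum of $\lfloor (t-s)/t_0\rfloor$ independent copies of $X_i^0(t_0)$, minus the number of departure rings in the block containing $s$. The strong law gives $\Gamma_i(t)<\infty$. Next, let $s$ be the last time in $[0,t]$ at which filament $i$ rejected an arrival, with $s=0$ if there is none. Then $x_i(s)=W(s)$, and $x_i(t)\ge W(s)+X_i^s(t)$ by Lemma \ref{L:compare}.
\end{proof}

A {\em filament at a fixed wall} rejects all arrivals when its gap $g$ is zero, and the wall does not follow it when it shrinks. Its state is $\xi=(g,\eta)$, where $\eta$ lists the colors from the tip downward. Denote the state space by $E$ and the generator by $L^0$. The chain is irreducible, as every state communicates with the bare state of gap zero. The proof of \eqref{E:loynes} gives, for any initial state,
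\begin{equation}\label{E:loynes0}
g(t)\le g(0)+\Gamma(t).
\end{equation}
We will use the following criterion, cf.\ \cite[Theorems 4.3 and 6.1]{MT}. The norm is total variation.

\begin{theorem}\label{T:MT}
Let $L$ generate an irreducible chain on a countable set. Suppose that $U\ge1$ has finite sublevel sets and $LU\le-\delta U+C$ with $\delta>0$. Then the chain is positive recurrent, its stationary law satisfies $\pi(U)\le C/\delta$, and $\|P_t(\xi,\cdot)-\pi\|\le C'U(\xi)e^{-\delta't}$ for some $C',\delta'>0$.
\end{theorem}

Until the end of section \ref{S:large}, $C$ and $\delta$ denote positive constants which may change from line to line. They do not depend on $N$ or $f$.

\begin{lemma}\label{L:U}
There is a function $U$ on $E$ which satisfies the hypotheses of Theorem \ref{T:MT} for $L^0$. Moreover $U(g+1,\eta)=e^\theta U(g,\eta)$ for some $\theta>0$, and adding a red tip to $\eta$ multiplies $U$ by at most $C$.
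\end{lemma}

\begin{proof}
Choose $\theta,\delta_0>0$ with $\E e^{-\theta X^0_1(t_0)}\le e^{-\delta_0 t_0}$. For an unloaded filament started with colors $\eta$ and tip $0$, put
\[
\phi(\eta)=\int_0^{t_0}e^{\delta_0 t}\,\E_\eta\big[e^{-\theta x(t)}\big]\,dt,\qquad U_1=e^{\theta g}\phi(\eta).
\]
The function $\phi$ lies between two positive constants. For $g>0$, the backward equation and Lemma \ref{L:compare} give
\[
L^0U_1=-\delta_0U_1+e^{\theta g}\left(e^{\delta_0t_0}\E_\eta\big[e^{-\theta x(t_0)}\big]-1\right)\le-\delta_0U_1.
\]
For $g=0$ the arrival term is missing, which changes $L^0U_1$ by a bounded amount. Now let $U_2=e^{\theta(g+c)}$. Since $g+c$ is the distance from the front to the wall,
\[
L^0U_2\le-h(1-e^{-\theta})U_2+Ce^{\theta g}.
\]
Take $U=C_1U_1+U_2$ with $C_1$ large.
\end{proof}

Let $\pi$ be the stationary law of the filament at a fixed wall. All the probabilities $\pi_k=\pi(g=k)$ are positive. We fix an integer $M\ge1$ with
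\begin{equation}\label{E:M}
P(\Gamma_1(0)>M)\le(1-\pi_0)^2/16.
\end{equation}

\section{Large bundles}\label{S:large}

In this section either rule is allowed. We first dispose of moderate loads.

\begin{lemma}\label{L:moderate}
There is $\varepsilon>0$ such that, for large $N$, the bundle advances whenever $f\le\varepsilon N$.
\end{lemma}

\begin{proof}
Let $t_n=n/\gamma$ for $n\ge1$, let $I_n=[t_n,t_{n+1}]$, and put
\[
Y_n=\min\Big(\lfloor Z(t_n)\rfloor,\ \min_{I_n}W\Big).
\]
By the definition of $Z$,
\begin{equation}\label{E:Z}
Z(t_{n+1})\ge\min\Big(Z(t_n)+1,\ \min_{I_n}W\Big)\ge Y_n.
\end{equation}
Applying the first inequality once more, we obtain
\begin{equation}\label{E:Y}
Y_{n+2}\ge\min\Big(Y_n+1,\ \min_{I_{n+1}\cup I_{n+2}}W\Big).
\end{equation}

Call filament $i$ a {\em runner} for $n$ if $\Gamma_i(t_n)\le M$, it has at least $M+1$ arrivals in $I_n$, and its departure clocks do not ring in $[t_n,t_{n+3}]$. Call it a {\em strong runner} if also the $(M+1)$-st of these arrivals is strong. The filaments are runners independently, with a probability $p>0$ which does not depend on $N$ or $f$. Each is a strong runner with probability $pe^{-f}$.

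By \eqref{E:loynes}, a runner has height at least $Y_n-M$ at time $t_n$. During $I_n$ it accepts every arrival as long as it is below $Y_n$. So its height is at least $Y_n$ throughout $I_{n+1}\cup I_{n+2}$, and at least $Y_n+1$ if it is strong. In any case, the wall drops during $I_{n+1}\cup I_{n+2}$ by at most the number $D_n$ of departure rings of the bundle in that period. Thus \eqref{E:Y} gives
\[
Y_{n+2}-Y_n\ge\one\{\text{there is a strong runner}\}-D_n\one\{\text{there is no runner}\}.
\]
The right side is a function of the clocks alone, and forms a stationary ergodic sequence along even $n$. By the Cauchy-Schwarz inequality its mean is at least $pe^{-f}-CN(1-p)^{N/2}$. This is positive if $f\le\varepsilon N$, with $\varepsilon$ small and $N$ large. Since $W\ge Y_n-D_n$ on $I_n\cup I_{n+1}$ and $D_n=o(n)$, the ergodic theorem completes the proof.
\end{proof}

We may take $\varepsilon<-\log(1-\pi_0)$. Consider now $f\ge\varepsilon N$, so that $N\nu\le Ce^{-\delta N}$. For $\xi=(\xi_1,\dots,\xi_N)\in E^N$, let $K(\xi)$ be the number of zero gaps. If $K(\xi)=1$, let $F(\xi)\in\{a,b\}$ be the departure rate of the filament which touches the wall. Otherwise let $F(\xi)=0$. The wall steps up at rate $\nu K$ and down at rate $F$.

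Seen from the wall, the bundle is an irreducible chain on $\{K\ge1\}$. Denote its semigroup by $P_t$. Denote by $P^0_t$ the semigroup on $E^N$ of $N$ independent filaments at a fixed wall. If the two chains start from the same state and use the same clocks, they agree until the time $\sigma$ of the first step of the wall. Put $T=N^2$.

\begin{lemma}\label{L:crowd}
Let $f\ge\varepsilon N$, and let $Q_t$ stand for either $P_t$ or $P^0_t$.
\begin{enumerate}
\item[(i)] If at least $N/2$ gaps of $\xi$ are at most $M+2$, then $Q_tF(\xi)\le Ce^{-\delta N}$ for $1\le t\le T$.
\item[(ii)] Fix $\kappa>0$. If at least $\kappa N$ gaps of $\xi$ are at most $1$, then $\int_0^1Q_tF(\xi)\,dt\le C/N$, where $C$ depends on $\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t\le1$. Outside an event of probability at most $N\nu$ there is no strong arrival in $[0,t]$. Then, in either chain, a filament with initial gap at most $j$ touches the wall at time $t$ if it has had $j$ arrivals and no departure ring. These conditions on the clocks are independent for different filaments. For $j=1$ they have probability at least $\delta t$. Since $F\le b\one\{K\le1\}$, we get $Q_tF(\xi)\le bN\nu+Ce^{-\delta\kappa Nt}$ in case (ii), which proves (ii).

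In case (i), take $j=M+2$ and $t=1$. We find $\kappa'>0$ such that $K\ge\kappa'N$ at time $1$, except with probability $Ce^{-\delta N}$. By the Markov property it remains to bound $Q_tF(\xi)$ for $0\le t\le T$ when $K(\xi)\ge\kappa'N$.

A filament at a fixed wall with $g(0)=0$ has $P(g(t)=0)\ge\delta$, for all $t$ and all initial colors. Indeed, for $t\le1$ it suffices that no departure clock rings. For $t>1$ it suffices, by \eqref{E:loynes0}, that $\Gamma(t-1)\le M$ and that $(t-1,t]$ contains $M$ arrivals and no departure ring. By independence, $P^0_tF(\xi)\le Ce^{-\delta N}$. Hence
\[
P_\xi(\sigma\le T)\le TN\nu+\int_0^TP^0_tF(\xi)\,dt\le Ce^{-\delta N}.
\]
Finally, $P_tF(\xi)\le P^0_tF(\xi)+bP_\xi(\sigma\le T)$.
\end{proof}

\begin{theorem}[Stall force of a large bundle]\label{T:main}
Fix $h>0$, $0\le a<b$, either hydrolysis rule, and $\lambda>\lambda_c$. Put
\[
f_N^*=(N-1)\log\frac1{1-\pi_0}+\log\frac{\pi_0}{\pi_1}.
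\]
There is a constant $C$ such that, for large $N$, the bundle advances if $0\le f\le f^*_N-C/N$ and retreats if $f\ge f_N^*+C/N$. In particular \eqref{E:main} holds, and $f_N/N\to f_\infty=-\log(1-\pi_0)$.
\end{theorem}

\begin{proof}
By Lemma \ref{L:moderate} we may assume $f\ge\varepsilon N$. Let $\Pi=\pi^{\otimes N}$. Under $\pi$, the flow from $\{g=0\}$ to $\{g=1\}$ equals the opposite flow $\lambda\pi_1$. Thus
\[
u:=\Pi(\nu K)=N\nu\pi_0,\qquad d:=\Pi F=N\lambda\pi_1(1-\pi_0)^{N-1}.
\]
Note that $u/d=e^{f_N^*-f}$. So it is enough to show that, uniformly in $f\ge\varepsilon N$,
\begin{equation}\label{E:velocity}
\lim_{t\to\infty}\frac{W(t)}t=u-d+O\Big(\frac{u+d}N\Big)\quad\text{a.s.}
\end{equation}

{\em Step 1: the stationary law.} By Lemma \ref{L:U}, an upward step of the wall multiplies $U(\xi_i)$ by at most $C$. A downward step is a transition of the fixed-wall chain followed by a decrease of all gaps, which lowers $U(\xi_i)$. So the generator of the bundle satisfies
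\[
LU(\xi_i)\le-(\delta-CN\nu)U(\xi_i)+C.
\]
Apply Theorem \ref{T:MT} to $\sum_iU(\xi_i)$. For large $N$ the bundle has a stationary law $\mu$, and $\mu(U(\xi_i))\le C$ by symmetry. By the ergodic theorem, the limit in \eqref{E:velocity} exists and equals $\nu\mu K-\mu F$. Theorem \ref{T:MT}, applied to each coordinate of the fixed-wall chain, gives for $s\ge T-1$
\begin{equation}\label{E:mix}
\|\mu P^0_s-\Pi\|\le CNe^{-\delta N^2}\le Ce^{-N}d.
\end{equation}

{\em Step 2: most filaments are near the wall.} Let $\mathcal B$ be the set of states in which fewer than $N/2$ gaps are at most $M+1$. By \eqref{E:loynes}, $g_i(t)\le\Gamma_i(t)+W(t)-Z(t)$. The wall rises only at strong arrivals, which come at total rate $N\nu$. If $W(t)-Z(t)>1$, then for some $k\ge2$ there are $k$ of them in $[t-k/\gamma,t]$. This has probability at most
\[
\sum_{k\ge2}\frac{(N\nu k/\gamma)^k}{k!}\le C(N\nu)^2.
\]
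By \eqref{E:M}, more than $N/2$ of the $\Gamma_i(t)$ exceed $M$ with probability at most $2^{-N}(1-\pi_0)^N$. Letting $t\to\infty$,
\begin{equation}\label{E:bad}
\mu(\mathcal B)\le C(N\nu)^2+2^{-N}(1-\pi_0)^N\le Ce^{-\delta N}(u+d).
\end{equation}

{\em Step 3: comparison of the two chains.} A {\em move} from $\xi$ is a strong arrival at a filament of gap zero, or a departure from the only filament of gap zero. Let $\rho(\xi,m)$ be the rate of the move $m$. The total rate is $R=\nu K+F\le C$. Let $\xi^m$ and $\xi^{m,0}$ be the states which $m$ produces in the bundle and in the fixed-wall chain, and set
\[
H_t(\xi)=\sum_m\rho(\xi,m)\left[P_tF(\xi^m)+P_t^0F(\xi^{m,0})\right]\le2bR(\xi).
\]
Start both chains from the same state, with law $\mu$, and decompose according to the first move:
\[
|\mu F-\mu P^0_TF|\le\int_0^T\E\left[H_{T-s}(\xi(s));\ \sigma>s\right]ds.
\]
The law of $\xi(s)$ restricted to $\{\sigma>s\}$ is dominated both by $\mu$ and by $\mu P^0_s$. We use the first bound for $s\le T-1$ and the second for $s>T-1$. Thus
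\begin{equation}\label{E:duhamel}
|\mu F-\mu P^0_TF|\le\int_1^T\mu H_t\,dt+\int_0^1\mu P^0_{T-t}H_t\,dt.
\end{equation}

A move changes each gap by at most one. So Lemma \ref{L:crowd}(i) gives $H_t\le Ce^{-\delta N}R$ outside $\mathcal B$, for $1\le t\le T$. By \eqref{E:bad}, the first integral in \eqref{E:duhamel} is at most $Ce^{-\delta N}(u+d+\mu F)$.

In the second integral we replace $\mu P^0_{T-t}$ by $\Pi$, using \eqref{E:mix}. Weight the pairs $(\xi,m)$ by $\Pi(\xi)\rho(\xi,m)$. The total weight is $u+d$. Given that $m$ is an arrival at filament $i$, the other filaments are independent with law $\pi$, and each has gap $0$ with probability $\pi_0$. Given that $m$ is a departure from filament $i$, they are independent with law $\pi(\,\cdot\,|\,g>0)$, and each has gap $1$ with probability at least $\pi_1$. In both cases the filaments just singled out have gap at most $1$ in $\xi^m$ and in $\xi^{m,0}$. So Lemma \ref{L:crowd}(ii) applies with $\kappa=\frac12\min(\pi_0,\pi_1)$, except on a fraction $Ce^{-\delta N}$ of the weight. Hence the second integral is at most $C(u+d)/N$.

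Combining these bounds with \eqref{E:mix}, we get
\[
\mu F=d+O\big((u+d)/N\big).
\]
In particular $\mu R\le Ce^{-\delta N}$, and so
\[
|\mu K-\mu P^0_TK|\le NP(\sigma\le T)\le NT\mu R\le Ce^{-\delta N}.
\]
By \eqref{E:mix}, $\nu\mu K=u+O(u/N)$. This proves \eqref{E:velocity}.
\end{proof}

\section{Vectorial hydrolysis}\label{S:vec}

Under the vectorial rule the colors are determined by $c$. Put $m=a+h$. For an unloaded filament, $c$ is an M/M/1 queue with rates $\lambda$ and $m$. So the tip has velocity $\lambda-a-(b-a)(1-\lambda/m)^+$, and we recover the known value \cite{Stukalin,Ranjith}
\[
\lambda_c=\frac{b(a+h)}{b+h}=a+(b-a)\frac h{b+h}.
\]
At a fixed wall, the mean drifts of $g+c$ and of $g$ vanish under $\pi$. That is, $b\pi(c=0)=h\pi(c>0)$ and $\lambda(1-\pi_0)=a+(b-a)\pi(c=0)$. Therefore
\begin{equation}\label{E:conserve}
\pi(c=0)=\frac h{b+h},\qquad \pi_0=1-\frac{\lambda_c}\lambda.
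\end{equation}

To find $\pi_1$ we need the law of the gap of a bare filament. Let $w_-<w_+$ be the roots of $\lambda w^2-(\lambda+m)w+a$, and put
\[
q=w_-/w_+,\qquad\alpha=\lambda w_+-m,\qquad\beta=m-\lambda w_-.
\]
The quadratic equals $-h$ at $w=m/\lambda$. Hence $\alpha,\beta>0$ and $\alpha\beta=\lambda h$. Also $\alpha-\beta=\lambda-m$ and $0\le q<1$. The function
\[
\Lambda(\omega)=1+\frac{b(1+\omega)(\alpha-\beta\omega)}{(\alpha+\beta)^2\,\omega}
\]
has one zero $\omega_1>0$ and one zero $\omega_2\in(-1,0)$. For $k\ge0$, with $0^0=1$, define
\[
\sigma_k=J(q^k/\omega_1),\quad\tau_k=-J(q^{k+1}\omega_2),\quad\text{where } J(x)=\frac{(\alpha+\beta)^2}{\alpha\beta}\frac x{(1+x)^2}.
\]

\begin{theorem}[Khintchine-Pollaczek formula at a wall]\label{T:KP}
Under vectorial hydrolysis with $\lambda>\lambda_c$, we have $0\le\sigma_k<1$, $\tau_k\ge0$, and
\begin{equation}\label{E:KP}
\E_\pi\left[s^g\,|\,c=0\right]=\prod_{k=0}^\infty\frac{1-\sigma_k}{1-\sigma_ks}\cdot\frac{1+\tau_ks}{1+\tau_k},\qquad|s|\le1.
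\end{equation}
\end{theorem}

\begin{proof}
We use the kernel method for walks in a quadrant, cf.\ \cite{FIM}. Let
\[
G=\E_\pi[s^gz^c],\qquad A(z)=\E_\pi[z^c;\,g=0],\qquad B(s)=\E_\pi[s^g;\,c=0].
\]
For $0<|s|,|z|\le1$ and $w=z/s$, stationarity gives
\[
\lambda(w-1)(G-A)+\Big[a\Big(\frac1w-1\Big)+h\Big(\frac1z-1\Big)\Big](G-B)+b(s-1)B=0.
\]
The coefficient of $G$ vanishes when
\begin{equation}\label{E:kernel}
\lambda(w-1)+a(1/w-1)+h(1/z-1)=0,
\end{equation}
that is, when $h/s=\lambda(w_+-w)(w-w_-)$. This curve is parametrized by
\[
w=\frac{w_++w_-\omega}{1+\omega},\qquad s=\frac1{J(\omega)}=\frac{h}{\lambda(w_+-w_-)^2}\frac{(1+\omega)^2}\omega,\qquad z=sw.
\]
On it, $h(1/s-1)=(1-w)(\lambda w-m)$. Hence
\[
1+\frac{b(s-1)}{\lambda(w-1)}=1+\frac{b(\lambda z-ms)}{\lambda h}=\Lambda(\omega),
\]
and we obtain
\begin{equation}\label{E:AB}
A(z(\omega))=\Lambda(\omega)B(s(\omega))\qquad\text{if }|s(\omega)|\le1,\ |z(\omega)|\le1.
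\end{equation}
At $\omega=-1$, where $s=z=0$, this holds by continuity. At $\omega=\beta/\alpha$, where $s=z=w=1$, it holds by \eqref{E:conserve}, because $\Lambda(\beta/\alpha)=(b+h)(\lambda-\lambda_c)/(\lambda h)$. This value is positive, and so is $\Lambda(\alpha/\beta)=1$. Hence $\omega_1>\max(\alpha/\beta,\beta/\alpha)$, which gives $\sigma_k<1$.

Let $\Omega=\{1\le|\omega|\le q^{-1/2}\}$. For $q=0$ this is a disc in the Riemann sphere, and $z(\infty)=h/(\lambda+h)<1$. We claim that at each point of $\Omega$ other than $\beta/\alpha$, either $|s|<1$ or $|z|<1$. Suppose $|s|,|z|\ge1$. By \eqref{E:kernel}, $w$ is a root of both
\[
\lambda y^2-(\lambda+m)y+(a+h/s)\qquad\text{and}\qquad\lambda y^2-(\lambda+m-h/z)y+a.
\]
The roots $y_1,y_2$ of either quadratic satisfy $|y_1|+|y_2|\ge1+|y_1y_2|$. So $1$ lies between $|y_1|$ and $|y_2|$. The condition $|\omega|\ge1$ means $\operatorname{Re}w\le(w_++w_-)/2$, so $w$ is a root of least modulus of the first quadratic. The condition $|\omega|\le q^{-1/2}$ means $|w|^2\ge a/\lambda$, so $w$ is a root of greatest modulus of the second. Thus $|w|=1$. Taking real parts in \eqref{E:kernel} gives $w=z=1$, which proves the claim.

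Write $(x)_\infty=\prod_{k\ge0}(1-xq^k)$ and $\Lambda=C_0(1-\omega/\omega_1)(1-\omega_2/\omega)$, and put
\begin{align*}
B^*(\omega)&=\frac{(q\omega_2\omega)_\infty\,(q\omega_2/\omega)_\infty}{(\omega/\omega_1)_\infty\,(1/(\omega_1\omega))_\infty},\\
A^*(\omega)&=\Lambda(\omega)B^*(\omega)=C_0\frac{(q\omega_2\omega)_\infty\,(\omega_2/\omega)_\infty}{(q\omega/\omega_1)_\infty\,(1/(\omega_1\omega))_\infty}.
\end{align*}
Since $|\omega_2|<1$, both $1/A^*$ and $1/B^*$ are analytic on $\Omega$. Define $\Phi=B(s)/B^*$ where $|s|\le1$, and $\Phi=A(z)/A^*$ where $|z|\le1$. By \eqref{E:AB} and the claim, $\Phi$ is well defined and continuous on $\Omega$. It is analytic in the interior, the point $\beta/\alpha$ being removable.

On $|\omega|=1$ we have $s\in[0,1]$, and $1/B^*$ is real. If $q>0$, then on $|\omega|=q^{-1/2}$ we have $1/\omega=q\bar\omega$. So $1/A^*$ and $z$ are real there, and
\[
|z|\le\frac h{\lambda(\sqrt{w_+}-\sqrt{w_-})^2}=\frac h{h+(\sqrt\lambda-\sqrt a)^2}\le1.
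\]
Thus $\Phi$ is real on the boundary of $\Omega$, and hence constant. Finally,
\[
(1-x\omega)(1-x/\omega)=(1+x)^2\big(1-J(x)s(\omega)\big).
\]
So $B(s)$ is proportional to $\prod_k(1+\tau_ks)/(1-\sigma_ks)$ on the segment $s(\{|\omega|=1\})$, and therefore on the unit disc. Normalizing at $s=1$ gives \eqref{E:KP}.
\end{proof}

\begin{corollary}[Bounded excess]\label{C:vec}
Under vectorial hydrolysis with fixed $h>0$, $0\le a<b$ and $\lambda>\lambda_c$,
\[
f_N=Nf_1+\Delta+O(1/N),
\]
where $\Delta>0$ is given by
\[
\lambda_ce^{-\Delta}=a+\frac{(b-a)h\lambda}{(b+h)(\lambda-\lambda_c)}\prod_{k=0}^\infty\frac{1-\sigma_k}{1+\tau_k}.
\]
\end{corollary}

\begin{proof}
By Theorem \ref{T:main} and \eqref{E:conserve}, the expansion holds with
\[
\lambda_ce^{-\Delta}=\lambda\pi_1/\pi_0=a+(b-a)\,\pi(c=0\,|\,g=0).
\]
The formula follows from \eqref{E:conserve} and \eqref{E:KP} at $s=0$. The balance equation at the state $g=c=0$ reads
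\[
b\,\pi(g=0,c=0)=h\,\pi(g=0,c=1)<h\,\pi(g=0,c>0).
\]
So $\pi(c=0\,|\,g=0)<h/(b+h)$, which means $\Delta>0$.
\end{proof}

For the tandem queue of \cite{Bauer} we have $a=q=0$. Then \eqref{E:KP} is a geometric law, and $\Delta=\log[(1-\lambda_c/\lambda)/(1-\sigma_0)]$.

\section{Random hydrolysis}\label{S:random}

Define rational functions by $\psi_0(s)=s$ and
\begin{equation}\label{E:psi}
\psi_{k+1}(s)=s+\lambda\,\frac{\psi_k(s)}{b+\psi_k(s)}\cdot\frac{b+\psi_k(s+h)}{a+\psi_k(s+h)},
\end{equation}
and put
\[
r(x)=\frac{b(a+x)}{b+x},\qquad r_k=r(\psi_k(h)).
\]
The function $r$ increases from $a$ to $b$ on $[0,\infty)$. The next proof works with the lifetime of a monomer, as Hryniv and Menshikov \cite{HM} did for a filament without a wall.

\begin{theorem}[Gap at a fixed wall]\label{T:gap}
Under random hydrolysis with $\lambda>\lambda_c$,
\begin{equation}\label{E:gap}
\lambda\pi_{k+1}=r_k\pi_k,\qquad\frac1{\pi_0}=\sum_{k=0}^\infty\frac{r_0\cdots r_{k-1}}{\lambda^k}.
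\end{equation}
Consequently, $f_N=(N-1)f_\infty+\log(\lambda/r(h))+O(1/N)$.
\end{theorem}

\begin{proof}
Consider a monomer whose attachment leaves a gap $k$, and let $\ell_k$ be the time until it departs. Say that it is {\em in service} while it is the tip. If $k\ge1$, its service is interrupted at rate $\lambda$, for independent periods distributed as $\ell_{k-1}$. These periods do not depend on its own color. If $k=0$ there are no interruptions. So its age, as a function of the service received, is a subordinator. The Laplace exponent is $\psi(s)=s+\lambda(1-\E e^{-s\ell_{k-1}})$ if $k\ge1$, and $\psi(s)=s$ if $k=0$.

Let $I(s)$ be the expected integral of $e^{-s\cdot\text{age}}$ over the time in service. Let $I_{\rm red}(s)$ be the part which comes from times when the monomer is red. Its delay is exponential with rate $h$, and a red tip departs at rate $a$. So $I_{\rm red}(s)=1/(a+\psi(s+h))$. Compensating the departure, and applying Dynkin's formula to the subordinator, we get
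\[
\E e^{-s\ell_k}=aI_{\rm red}+b(I-I_{\rm red}),\qquad 1-\E e^{-s\ell_k}=\psi(s)I.
\]
Adding these equations gives
\begin{equation}\label{E:I}
I(s)=\frac{b+\psi(s+h)}{(b+\psi(s))(a+\psi(s+h))}.
\end{equation}
By induction $\psi=\psi_k$, and the mean service time is $I(0)=1/r_k$. Such monomers attach at long-run rate $\lambda\pi_{k+1}$, and their service times are i.i.d. After the initial monomer at their site has left, $g=k$ exactly when one of them is in service. Hence $\pi_k=\lambda\pi_{k+1}/r_k$. The last statement follows from Theorem \ref{T:main}.
\end{proof}

\begin{corollary}[Linear excess]\label{C:super}
Under random hydrolysis with fixed $h>0$ and $0\le a<b$,
\[
\lim_{\lambda\to\infty}(f_\infty-f_1)=\log\frac{\lambda_c}{r(h)}>0.
\]
\end{corollary}

\begin{proof}
We have
\begin{equation}\label{E:excess}
f_\infty-f_1=\log\frac{\lambda_c}{\lambda(1-\pi_0)}.
\end{equation}
By \eqref{E:gap}, $\lambda(1-\pi_0)=\sum_kr_k\pi_k\le b$. So $\pi_0\to1$ and $\lambda(1-\pi_0)\to r_0=r(h)$.

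It remains to show that $\lambda_c>r(h)$. Let $\ell\le\infty$ be the lifetime of a monomer of an unloaded filament, and let $\psi(s)=s+\lambda(1-\E e^{-s\ell})$ for $s>0$. The derivation of \eqref{E:I} applies, and $\psi(s)=s+\lambda\psi(s)I(s)$. The mean service time is $I(0+)\le1/r(\psi(h))$. On average, $\lambda I(0+)$ monomers land directly on a given one. Its lifetime is the total service time of itself and of all its descendants. If $\lambda I(0+)<1$, then Wald's identity, applied generation by generation, gives $\E\ell<\infty$. In that case every monomer placed at site $1$ departs, and the filament does not advance. Therefore
\begin{equation}\label{E:critical}
\lambda\ge r(\psi(h))\qquad\text{for all }\lambda>\lambda_c.
\end{equation}
Since $\ell$ dominates an exponential variable of rate $b$, we have $\psi(h)\ge h+\lambda h/(b+h)$. Letting $\lambda\downarrow\lambda_c$ gives first $\lambda_c\ge r(h)>0$, and then $\lambda_c>r(h)$.
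\end{proof}

The opposite behavior occurs when blue monomers depart very fast. A filament held back by the wall receives few new monomers, so it eventually becomes bare. It then loses about $b/\lambda$ monomers before the next arrival. The other filaments can delay this only by keeping the wall moving, and they raise it at rate at most $N\nu$.

\begin{theorem}[Failure of load sharing]\label{T:collapse}
Assume random hydrolysis, and fix $a\ge0$ and $h>0$. Let $b\to\infty$, with $\lambda=\lambda(b)$ satisfying $\lambda\ge(\log b)^2$ and $\log\lambda=o(\log b)$. Then $f_1\to\infty$ and $f_\infty\to0$. Moreover, for each fixed $N$,
\[
f_1\le f_N\le f_1+\log N+o(1).
\]
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1)$.

{\em Step 1: one filament.} Consider an unloaded filament with attachment rate $\nu=(1+\varepsilon)h\log b$. The number $n$ of its red monomers increases at rate $\nu$ and decreases at rate at most $a+hn$. By comparison with a birth-and-death chain, the long-run fraction of time during which it is bare is at most
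\[
p=\Big(\sum_{k\ge0}\prod_{j=1}^k\frac\nu{a+jh}\Big)^{-1}=e^{-\nu/h+O(\log\nu)}=b^{-1-\varepsilon+o(1)}.
\]
The front has lower velocity at least $h(1-p)-bp$, which is positive for large $b$. So
\begin{equation}\label{E:lc}
\lambda_c\le(1+\varepsilon)h\log b.
\end{equation}
In particular $\lambda>\lambda_c$ for large $b$, and $f_1\to\infty$.

In Steps 2--4 we show that, for large $b$, the bundle does not advance if
\begin{equation}\label{E:slow}
N\nu\le(1-\varepsilon)h\log b.
\end{equation}
Since $\varepsilon$ is arbitrary, this gives the bounds on $f_N$ by \eqref{E:lc} and \eqref{E:trivial}. All estimates will be uniform in $\nu$ satisfying \eqref{E:slow}. Put $L=(2/h)\log\lambda$. Then $L=o(\log b)$ and $N\nu L=o(\lambda)$.

{\em Step 2: a starting position.} The expected number of arrivals at a filament before time $t-L$ whose delay has not expired at time $t$ is $(\lambda/h)e^{-hL}=o(1)$. With probability $1-o(1)$ there are at most $2\lambda L$ arrivals in $[t-L,t]$. Hence, uniformly in $t$,
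\begin{equation}\label{E:cap}
P(c_i(t)>2\lambda L)=o(1).
\end{equation}

Call a filament {\em ready} if its tip is red, $g\le3\lambda L$ and $c\le3\lambda L$. We claim that with probability $1-o(1)$ some filament is bare or ready at some time in $[t,t+1]$. Take a filament which touches the wall at time $t$. With probability $1-o(1)$ it has $c\le2\lambda L$ at time $t$, its departure clocks ring more than $2\lambda L$ times in $(t,t+1]$, and the bundle has fewer than $\lambda L$ strong arrivals in this interval. Until the filament is bare or has a red tip, each of these rings lowers $c$ by one. So one of the two occurs by time $t+1$, and in the second case the filament is ready at that moment.

{\em Step 3: loss of the red monomers.} Suppose that filament $i$ is ready at time $0$. We show that it is bare at some time in $[0,6L+1]$ with probability at least $b^{-1+\varepsilon/2-o(1)}$. We realize its hydrolysis in a different way, with the same law. A {\em tip clock} of rate $h$ acts on whichever monomer is the tip. Each site also has a clock of rate $h$, which acts only while the monomer at that site is {\em buried}, that is, below the tip.

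Let $\vartheta=\varepsilon/(2h)$ and $n_0=\vartheta\lambda/4$. Let $\mathcal E$ be the event that, for filament $i$,
\begin{itemize}
\item neither the tip clock nor the departure clock of rate $a$ rings in $(0,6L]$;
\item there are at least $3\lambda L+n_0$ weak arrivals in $(0,4L]$;
\item every subinterval of $(0,6L]$ of length $\vartheta$ contains at least $n_0$ weak arrivals.
\end{itemize}
Weak arrivals have rate $(1-o(1))\lambda$. So the last two conditions hold with probability $1-o(1)$, as one sees using a grid of mesh $\vartheta/2$. Thus
\[
P(\mathcal E)=(1-o(1))e^{-6(a+h)L}=b^{-o(1)}.
\]
Let $S$ be the set of times in $(0,6L]$ at which the bundle has a strong arrival. It is independent of $\mathcal E$.

Assume $\mathcal E$ and $|S|<n_0$. Then the tip of filament $i$ stays red and never departs, and the site clocks have no effect on any height. The wall rises by at most $|S|$. So the filament gains fewer than $3\lambda L+n_0$ monomers, and it touches the wall by time $4L$. After any time $t'$ at which it touches the wall, it gains at most $|S\cap(t',6L]|$ monomers. Hence it touches the wall in every subinterval of $(4L,6L]$ of length $\vartheta$. It follows that if its $k$-th last attachment occurs at a time $t>5L$, then the $k$-th last point of $S$ exists and is at least $t-\vartheta$.

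Now condition on everything except the site clocks of filament $i$. A red monomer buried at time $t$ is blue at time $6L$ with probability $1-e^{-h(6L-t)}$, independently of the others. At most $6\lambda L+n_0$ red monomers are buried by time $5L$, counting those present at time $0$. Since $e^{-hL}=\lambda^{-2}$, they all turn blue with probability $1-o(1)$. Each later attachment buries one monomer. So all buried monomers are blue at time $6L$ with conditional probability at least
\[
(1-o(1))\prod_{s\in S}\chi(s),\qquad\chi(s)=\big(1-e^{-h(6L-\vartheta-s)}\big)^+.
\]
By \eqref{E:slow},
\[
\E\prod_{s\in S}\chi(s)=\exp\Big(-N\nu\int_0^{6L}(1-\chi(s))\,ds\Big)\ge e^{-N\nu(\vartheta+1/h)}\ge b^{-1+\varepsilon/2}.
\]
Under the law weighted by this product, $S$ is a Poisson process of intensity $N\nu\chi$, with mean size at most $6N\nu L=o(n_0)$. So the restriction $|S|<n_0$ costs a factor $1-o(1)$. Finally, the tip turns blue in the next unit of time, before any arrival or departure at this filament, with probability of order $1/\lambda=b^{-o(1)}$. This proves the bound.

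{\em Step 4: the drift.} A bare filament stays bare for time $1/\lambda$ with probability at least $1/e$. Consider any interval of length $6L+3$. By Steps 2 and 3 and the strong Markov property, the expected time in it during which some filament is bare is at least $b^{-1+\varepsilon/2-o(1)}$. Bare filaments lose monomers at rate $b$. So for large $b$,
\[
\limsup_{t\to\infty}\frac1t\,\E\sum_ix_i(t)\le N\lambda-b^{\varepsilon/2-o(1)}<0.
\]
Fix such a $b$ and suppose that the bundle advances. Then $Z$ is a.s.\ bounded below. By \eqref{E:loynes}, the negative part of $x_i(t)/t$ tends to $0$ in probability. It is uniformly integrable, so $\liminf\E x_i(t)/t\ge0$ for each $i$. This is a contradiction.

{\em Step 5: the fixed wall.} It remains to show that $\pi_0\to0$. Under $\pi$ the mean departure rate is at most $\lambda$, so $\pi(c=0)\le\lambda/b$. Hence visits to $\{c=0\}$ end at rate at most $\lambda^2/b$. The variable $y=g+c$ increases only during these visits, and it does not decrease within one. So it passes from $k-1$ to $k$ at rate at most $\lambda^2/b$. It leaves $[k,\infty)$ at rate at least $h\pi(y=k,c>0)$. Thus $\pi(y=k,c>0)\le\lambda^2/(bh)$. The bound \eqref{E:cap} holds at a fixed wall as well, and $y=c$ when $g=0$. Therefore
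\[
\pi_0\le\frac\lambda b+2\lambda L\,\frac{\lambda^2}{bh}+\pi(c>2\lambda L)\to0.\qedhere
\]
\end{proof}

\section{An example from cell biology}\label{S:example}

The simulations of random hydrolysis in \cite{Das} use the following rates, per second:
\[
(\lambda,a,b,h)=\begin{cases}(320,\ 24,\ 290,\ 0.2)&\text{for microtubules,}\\(11.6,\ 1.4,\ 7.2,\ 0.003)&\text{for actin.}\end{cases}
\]
In both cases $\lambda>b\ge\lambda_c$. We show that $f_\infty>f_1$.

First we bound $\lambda_c$ from below. Take any attachment rate $\lambda'>\lambda_c$, and let $x=\psi(h)$, with $\psi$ as in the proof of Corollary \ref{C:super} for this rate. By \eqref{E:critical}, $\lambda'\ge a$. Since $\psi$ is nonnegative, increasing and concave, $x\le\psi(2h)\le2x$. So \eqref{E:I} gives $x\ge h+ax/(a+2x)$, and hence $x\ge\sqrt{ah/2}$. By \eqref{E:critical} again,
\[
\lambda_c\ge r\big(\sqrt{ah/2}\,\big).
\]

Next, since $\psi_k(2h)\ge\psi_k(h)$, the recursion \eqref{E:psi} gives
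\[
\psi_{k+1}(h)\le h+\frac{\lambda\psi_k(h)}{a+\psi_k(h)}\le h+\lambda.
\]
This bounds each $r_k$ from above. By \eqref{E:gap}, $1-\pi_0$ is increasing in each $r_k$. We obtain
\[
\begin{array}{l|cccc|c|c}
&r_0\le&r_1\le&r_2\le&\sup_kr_k\le&\lambda(1-\pi_0)\le&\lambda_c\ge\\ \hline
\text{microtubules}&24.19&26.6&52.1&164&24.8&25.4\\
\text{actin}&1.403&1.423&1.58&5&1.42&1.436
\end{array}
\]
By \eqref{E:excess}, $f_\infty>f_1$ in both cases. So for these rates the excess $f_N-Nf_1$ is asymptotic to a positive multiple of $N$, as the simulations in \cite{Das} suggested. Under vectorial hydrolysis, by Corollary \ref{C:vec}, it converges to a constant.

\end{document}
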